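\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\tv}{{\boldsymbol{\tau}}}
\newcommand{\Vd}{\mathbf{V}}
\newcommand{\So}{\mathbf{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Gw}{\Gamma^{w}}
\newcommand{\Gin}{\Gamma^{in}}
\newcommand{\dn}{\partial_{\nv}}
\DeclareMathOperator{\im}{im}

\title{A Short Proof of the Controllability Theorems for Linearized Shape Operators of Planar Flows, with Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

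\begin{document}
\maketitle

\begin{abstract}
We consider the linearizations of two operators which assign to a planar domain the tangential wall velocity of a potential flow and the wall shear stress of a Stokes flow. Leith\"auser, Pinnau and Fe{\ss}ler stated approximate controllability theorems for them. We give one short proof for both, on sufficiently regular domains with finitely many inflow and outflow arcs. For potential flow and nonnegative wall curvature, the range is dense if and only if the velocity has no zero inside the wall. For Stokes flow with wall shear stress bounded away from zero, the orthogonal complement of the range is finite dimensional and consists of the normal derivatives of the $H^2$ solutions of a homogeneous biharmonic problem. The original statements allow a null set of zeros in the first case and use $H^4$ solutions in the second. Examples on the disk show that both points have to be corrected.
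\end{abstract}

\section{Introduction}

We ask which changes of a flow quantity on the wall of a planar domain can be produced by infinitesimal deformations of that wall. The quantities are the tangential velocity of a potential flow and the shear stress of a Stokes flow. They define operators $\So_p$ and $\So_s$ on shapes, and a linearization $d\So$ is called approximately controllable if its range is dense in $L^2$ of the wall.

The question was raised by Leith\"auser, Pinnau and Fe{\ss}ler \cite{LPF} in connection with the design of polymer distributors. Under a nonvanishing condition on the unperturbed observable $\sigma$, their two main theorems assert approximate controllability of $d\So_p$ for walls of nonnegative curvature, and of $d\So_s$ modulo a finite dimensional space. Their proof, the only one known to us, follows the adjoint method of Chenais and Zuazua \cite{CZ} and is carried out separately for each flow. It uses the calculus of boundary shape derivatives, the differentiation of domain and boundary integrals and, for Stokes flow, a G{\aa}rding inequality with boundary terms and the Fredholm alternative.

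We treat both flows at once and need none of these tools. Both linearizations have the form $d\So(\Vd)=-(A+c)(\sigma\,\Vd\cdot\nv)$, where $c$ is a bounded function and $A$ is locally close to a multiple of the Fourier multiplier $|\xi|$. Given $\mu$ orthogonal to the range, we cut it off and test with the solution of the ordinary differential equation $h+\varepsilon h'=\chi\mu$. The term containing $h'$ drops out by antisymmetry, and what remains is
\begin{equation}\label{eq:key}
 \|\mu\|_{H^{1/2}}\le C\|\mu\|_{L^2}.
\end{equation}
Both theorems are read off from this inequality. The only result on partial differential equations used in the proof is the regular solvability of the Dirichlet problem.

Inequality \eqref{eq:key} also supplies a step which is missing in \cite{LPF}. The argument there examines only those $\mu$ which lie in $H^{3/2}$ or $H^{5/2}$, whereas density of the range concerns all $\mu\in L^2$. This affects the statements. The potential flow theorem is false under the hypothesis ``$\sigma\ne0$ almost everywhere'', and the Stokes theorem is false if the exceptional space is built from $H^4$ solutions. We prove them with ``$\sigma\neq0$ inside the wall'' and with $H^2$ solutions. These versions contain the original ones in every case in which the latter are true.

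Several ingredients are known. The formulas for $d\So$ and the final energy argument for potential flow are from \cite{LPF}, and differentiation by pull-back is the method of Simon \cite{Simon}. The closeness of the Dirichlet-to-Neumann map to $|\xi|$ is classical, see \cite{GKLP}. We pass from the harmonic to the biharmonic extension by multiplying with a defining function, as do Fern\'andez Bonder, Pinasco and Salort \cite{FPS} for Steklov eigenvalues. Testing with a smoothed solution goes back to Friedrichs \cite{Friedrichs}. Here a one-sided smoothing takes the place of the Wiener--Hopf factorization \cite{Eskin} by which the end points of the wall would usually be handled.

Section \ref{sec:setup} fixes the geometry. Section \ref{sec:main} contains the main results, Theorems \ref{thm:pot} and \ref{thm:stokes}, and their complete proof. Section \ref{sec:sharp}, on which that proof does not depend, shows that the two corrections are necessary. Section \ref{sec:conclusion} concludes, and the Appendix lists the textbook facts that we use.

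\section{Geometric Setup}\label{sec:setup}

Throughout, $m=1$ refers to potential flow and $m=2$ to Stokes flow. Let $\Omega\subset\R^2$ be a bounded domain of class $C^{2m+1,1}$ with boundary $\Gamma$, outer unit normal $\nv$, unit tangent $\tv$ and curvature $\kappa$, which is positive for a disk. The inflow and outflow part $\Gin\subset\Gamma$ is understood to be a finite union of closed arcs of positive length, where entire boundary curves are allowed. The wall is the relatively open set $\Gw=\Gamma\setminus\Gin\neq\emptyset$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of the real space $L^2(\Gw)$, and extend its elements by zero to $\Gamma$. Let $\K$ be the space of functions which are smooth in arc length and have compact support in $\Gw$. The deformation directions are
\[
 \V=\{\Vd\in C^{2m,1}(\R^2,\R^2);\ \Vd=0\text{ on }\Gin,\ \Vd\text{ is normal on }\Gw\}.
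\]
For $\Vd\in\V$ we put $v=\Vd\cdot\nv$. Since $\nv\in C^{2m,1}$, every $v\in\K$ arises in this way. For small $|t|$ the map $F_t=\mathrm{Id}+t\Vd$ is a diffeomorphism, and we set $\Omega_t=F_t(\Omega)$.

\begin{definition}
The linearization of a shape-dependent operator $\So$ with values in $L^2(\Gw)$ is
\[
 d\So:\V\to L^2(\Gw),\qquad d\So(\Vd)=\frac{d}{dt}\Big|_{t=0}\So(\Omega_t).
\]
A linear operator is \emph{approximately controllable} if its range is dense.
\end{definition}

\section{Potential Flow and Stokes Flow}\label{sec:main}

\subsection{Definition of the Shape Operators and Problem Statement}

Fix $g\in H^{2m+1/2}(\Gamma)$ with $\partial_\tv g=0$ on $\Gw$. The stream function $\Psi_t\in H^{2m}(\Omega_t)$ is determined by
\[
 \Delta^m\Psi_t=0\ \text{ in }\Omega_t,\qquad \Psi_t\circ F_t=g\ \text{ on }\Gamma,\qquad\text{and, if $m=2$,}\quad \dn\Psi_t=0\ \text{ on }\partial\Omega_t.
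\]
The tangential wall velocity and the wall shear stress are
\[
 \So_p(\Omega_t)=-(\dn\Psi_t)\circ F_t|_{\Gw}\quad(m=1),\qquad
 \So_s(\Omega_t)=-(\Delta\Psi_t)\circ F_t|_{\Gw}\quad(m=2).
\]
We write $\So$ for either operator. By Theorem \ref{thm:dirichlet}, $\Psi:=\Psi_0$ lies in $H^{2m+1}(\Omega)$. With the vorticity $\omega=-\Delta\Psi$, the following notation covers both flows:
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c}
 & m=1 & m=2\\ \hline
 \text{observable }\sigma\in H^{m+1/2}(\Gamma) & -\dn\Psi & \omega|_\Gamma\\
 \text{coefficient }c\text{ on }\Gw & \kappa & -\dn\omega/\omega\\
 \text{energy space }\mathcal H & H^1(\Omega) & H^2(\Omega)\cap H^1_0(\Omega)\\
 \text{trace }B:\mathcal H\to H^{1/2}(\Gamma) & \phi|_\Gamma & \dn\phi\\
 \text{form }a(\phi,\eta) & \int_\Omega\nabla\phi\cdot\nabla\eta\,dx & \int_\Omega\Delta\phi\,\Delta\eta\,dx
\end{array}
\]
For bounded $c$ let $q(\phi,\eta)=a(\phi,\eta)+(cB\phi,B\eta)$ and
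\[
 X=\{\phi\in\mathcal H;\ B\phi=0\text{ on }\Gin\},\qquad
 \Z=\{\phi\in X;\ q(\phi,\eta)=0\text{ for all }\eta\in X\}.
\]
For $m=2$, $\Z$ is the space of weak solutions in $H^2(\Omega)$ of
\begin{equation}\label{eq:hom}
 \Delta^2\phi=0\text{ in }\Omega,\qquad \phi=0\text{ on }\Gamma,\qquad \dn\phi=0\text{ on }\Gin,\qquad \Delta\phi+c\,\dn\phi=0\text{ on }\Gw.
\end{equation}

\begin{theorem}\label{thm:pot}
Let $m=1$. If $\kappa\ge0$ on $\Gw$ and $\sigma$ has no zero on $\Gw$, then $d\So_p$ is approximately controllable.
\end{theorem}

\begin{theorem}\label{thm:stokes}
Let $m=2$, and suppose that $\sigma$ has no zero on $\Gw$ and that $c$ is bounded. Then $\Z_{\dn}=\{\dn\phi|_{\Gw};\ \phi\in\Z\}$ is finite dimensional and equals $(\im d\So_s)^\perp$. In particular, $d\So_s:\V\to L^2(\Gw)/\Z_{\dn}$ is approximately controllable.
\end{theorem}

\begin{remark}
Since $\omega\in H^3(\Omega)\subset C^1(\bar\Omega)$, the coefficient $c$ is bounded as soon as $\sigma\neq0$ on the closure of the wall. In \cite{LPF}, problem \eqref{eq:hom} is posed with the stronger condition $c\in C^1(\bar\Omega)$, and to secure it the domain is taken of class $C^{6,1}$ and $g\in H^{11/2}(\Gamma)$. Theorem \ref{thm:stokes} asks for one derivative less of both.
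\end{remark}

For $m=2$, the hypotheses of Theorem \ref{thm:stokes} are in force for the rest of this section.

\subsection{Existence of the Shape Derivative}

For $k\in H^{1/2}(\Gamma)$ let $E_mk\in\mathcal H$ be the solution of $\Delta^mE_mk=0$ with $BE_mk=k$. For $k\in H^{m+1/2}(\Gamma)$ we have $E_mk\in H^{2m}(\Omega)$, and
\[
 A_1k=\dn E_1k,\qquad A_2k=(\Delta E_2k)|_\Gamma,\qquad Tk=(A_mk+ck)|_{\Gw}
\]
define bounded operators from $H^{m+1/2}(\Gamma)$ to $L^2$. Green's formula reads $a(E_mk,\phi)=\int_\Gamma A_mk\,B\phi\,ds$ for $\phi\in\mathcal H$. Hence
\begin{equation}\label{eq:green}
 (Tk,B\phi)=q(E_mk,\phi)\qquad\text{for }k\in H^{m+1/2}(\Gamma),\ \phi\in X.
\end{equation}

\begin{lemma}\label{lem:lin}
For every $\Vd\in\V$ the derivative $d\So(\Vd)$ exists and equals $-T(\sigma v)$.
\end{lemma}

\begin{proof}
Pulling back by $F_t$ turns $\nabla$ into $\nabla_t=(I+tD\Vd)^{-\top}\nabla$. Thus $U_t=\Psi_t\circ F_t$ satisfies $(\nabla_t\cdot\nabla_t)^mU_t=0$ in $\Omega$ and $U_t=g$ on $\Gamma$. If $m=2$, we also have
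\begin{equation}\label{eq:grad}
 (\nabla\Psi_t)\circ F_t=\nabla\Psi\quad\text{on }\Gamma,
\end{equation}
because both sides vanish on $\Gw$ and equal $(\partial_\tv g)\tv$ on the fixed part $\Gin$. This gives $\dn U_t=t\,\dn\Vd\cdot\nabla\Psi$. So in both cases $U_t$ solves a linear Dirichlet problem in $H^{2m}(\Omega)$ whose operator and data depend smoothly on $t$. At $t=0$ the operator is invertible by Theorem \ref{thm:dirichlet}. Therefore $U_t$ has a derivative $\dot U\in H^{2m}(\Omega)$ at $t=0$.

Put $u=\dot U-\Vd\cdot\nabla\Psi\in H^{2m}(\Omega)$. The derivative of $\nabla_t$ at $t=0$ is $-D\Vd^\top\nabla$, and $\nabla(\Vd\cdot\nabla f)-D\Vd^\top\nabla f=(\Vd\cdot\nabla)\nabla f$. Induction on $|\alpha|\le2m$ therefore gives
\begin{equation}\label{eq:chain}
 \frac{d}{dt}\Big|_{t=0}(\partial^\alpha\Psi_t)\circ F_t=\partial^\alpha u+\Vd\cdot\nabla\partial^\alpha\Psi\qquad\text{in }H^{2m-|\alpha|}(\Omega).
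\end{equation}
In particular $\Delta^mu=0$ in $\Omega$ and $u=-v\,\dn\Psi$ on $\Gamma$. Along the wall $\Psi$ is locally constant, so $\Delta\Psi=\dn^2\Psi+\kappa\,\dn\Psi$ there.

Let $m=1$. Then $u=E_1(\sigma v)$, and $\dn^2\Psi=\kappa\sigma$ on $\Gw$. The derivative of the unit normal is tangential and hence orthogonal to $\nabla\Psi$ on $\Gw$. So \eqref{eq:chain} yields $d\So_p(\Vd)=-\dn u-v\,\dn^2\Psi=-T(\sigma v)$.

Let $m=2$. Then $u=0$ on $\Gamma$, and differentiating \eqref{eq:grad} gives $\dn u=-v\,\dn^2\Psi=\sigma v$. So $u=E_2(\sigma v)$, and \eqref{eq:chain} yields $d\So_s(\Vd)=-\Delta u+v\,\dn\omega=-T(\sigma v)$.
\end{proof}

\subsection{Approximate Controllability}

On the real line let $|D|$ be the Fourier multiplier $|\xi|$, and let $\|h\|_{1/2}^2=\int(1+|\xi|)|\hat h|^2\,d\xi$, with the unitary Fourier transform. We identify an open arc of $\Gamma$ with an interval $J$ by means of an arc length coordinate $s$.

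\begin{lemma}\label{lem:flat}
For $\chi\in C_c^\infty(J)$ there is a constant $C$ such that
\[
 \|A_m(\chi h)-m\chi|D|h\|_{L^2(\Gamma)}\le C\|h\|_{1/2}\qquad\text{for all }h\in C_c^\infty(\R).
\]
\end{lemma}

\begin{proof}
Let $m=1$. The function $P(\cdot,y)=e^{-y|D|}h$ is harmonic for $y>0$. By Plancherel's theorem, $\|P(\cdot,y)\|_{L^2(\R)}\le\|h\|_{L^2(\R)}$ and
\[
 \int_0^\infty\!\!\int_\R\big(|\nabla P|^2+y^2|\partial_s^2P|^2\big)\,ds\,dy=\frac54\int_\R|\xi||\hat h|^2\,d\xi.
\]
Near the arc, use $s$ and the distance $y$ to $\Gamma$ as coordinates in $\Omega$. In them $\Delta=\partial_y^2+(1-\kappa y)^{-2}\partial_s^2$, up to first order terms with bounded coefficients. Put $w=\chi(s)\zeta(y)P(s,y)$, where $\zeta$ is a cutoff with small support which equals $1$ near $0$. Then
\[
 |\Delta w|\le C\big(y|\partial_s^2P|+|\nabla P|+|P|\big),\qquad\text{so}\qquad\|\Delta w\|_{L^2(\Omega)}\le C\|h\|_{1/2}.
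\]
On $\Gamma$ we have $w=\chi h$ and $\dn w=\chi|D|h$. Theorem \ref{thm:dirichlet} gives $\|w-E_1(\chi h)\|_{H^2(\Omega)}\le C\|h\|_{1/2}$, and we take the normal derivative.

Let $m=2$. Put $k=\chi h$ and $w=E_1k$, and choose $\rho\in C^4(\bar\Omega)$ with $\rho=0$ and $\dn\rho=1$ on $\Gamma$. Then $\rho w-E_2k\in H^2_0(\Omega)$. Since $w$ is harmonic,
\[
 \Delta(\rho w)=2\nabla\rho\cdot\nabla w+w\Delta\rho,\qquad
 \Delta^2(\rho w)=4\nabla^2\rho:\nabla^2w+4\nabla\Delta\rho\cdot\nabla w+w\Delta^2\rho.
\]
The second identity and Theorem \ref{thm:dirichlet} give
\[
 \|\rho w-E_2k\|_{H^3(\Omega)}\le C\|\Delta^2(\rho w)\|_{H^{-1}(\Omega)}\le C\|w\|_{H^1(\Omega)}\le C\|h\|_{1/2}.
\]
Taking the trace of the Laplacian, we get $\|2A_1k+k\Delta\rho-A_2k\|_{L^2(\Gamma)}\le C\|h\|_{1/2}$. The claim now follows from the case $m=1$.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:key}
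There is a constant $C$ such that every $\mu\in L^2(\Gw)$ orthogonal to $T\K$ lies in $H^{1/2}(\Gamma)$ and satisfies $\|\mu\|_{H^{1/2}(\Gamma)}\le C\|\mu\|$.
\end{lemma}

\begin{proof}
Cover the closure of $\Gw$ by finitely many arcs $J_i$ in each of which the wall is the part $s>0$. At an end point of the wall this means that we put the origin there and let $s$ increase into the wall. For an arc inside the wall we take $J_i\subset(0,\infty)$. Choose $\chi_i\in C_c^\infty(J_i)$ with $\sum\chi_i^2=1$ on $\Gw$. As $\mu=\sum\chi_i(\chi_i\mu)$, it suffices to estimate $f=\chi\mu\in L^2(0,\infty)$ for each $\chi=\chi_i$.

For $h\in C_c^\infty(0,\infty)$ we have $\chi h\in\K$, so $(\mu,T(\chi h))=0$. Since $c$ is bounded, Lemma \ref{lem:flat} gives
\begin{equation}\label{eq:test}
 \Big|\int_\R f\,(1+|D|)h\,ds\Big|\le C\|\mu\|\,\|h\|_{1/2}.
\end{equation}
By density, this holds for all $h\in H^1(\R)$ which vanish for $s\le0$. For $\varepsilon>0$, one such function is
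\[
 h(s)=\frac1\varepsilon\int_{-\infty}^se^{-(s-r)/\varepsilon}f(r)\,dr,\qquad\text{which solves}\qquad h+\varepsilon h'=f.
\]
We have $\int h'\,(1+|D|)h\,ds=0$, because $\xi(1+|\xi|)|\hat h|^2$ is odd and integrable. So the left side of \eqref{eq:test} equals $\|h\|_{1/2}^2$, and therefore
\[
 \int_\R\frac{(1+|\xi|)\,|\hat f|^2}{1+\varepsilon^2\xi^2}\,d\xi=\|h\|_{1/2}^2\le C^2\|\mu\|^2.
\]
Monotone convergence as $\varepsilon\to0$ gives $\|f\|_{1/2}\le C\|\mu\|$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:pot} and \ref{thm:stokes}]
Let $\mu\in(\im d\So)^\perp$ and $k\in\K$. As $\sigma$ has no zero on $\Gw$, the quotient $k/\sigma$ lies in $H^{m+1/2}(\Gamma)$ and has compact support in $\Gw$. Mollifying it, we obtain $v_j\in\K$ with $\sigma v_j\to k$ in $H^{m+1/2}(\Gamma)$. By Lemma \ref{lem:lin}, $(\mu,Tk)=\lim(\mu,T(\sigma v_j))=0$. Thus Lemma \ref{lem:key} applies to $\mu$. The unit ball of $(\im d\So)^\perp$ is therefore bounded in $H^{1/2}(\Gamma)$ and hence compact in $L^2$, so this space is finite dimensional.

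Moreover $\phi=E_m\mu$ lies in $X$. By \eqref{eq:green} we have $q(\phi,\eta)=0$ for $\eta\in E_m\K$, and the same holds for $\eta\in H^m_0(\Omega)$ because $\Delta^m\phi=0$. The sum of these two spaces is dense in $X$: for $\eta\in X$ we have $\eta-E_mB\eta\in H_0^m(\Omega)$, and $B\eta$ is an $H^{1/2}$ limit of elements of $\K$. So $\phi\in\Z$ and $\mu=B\phi$. Conversely, for $\phi\in\Z$, formula \eqref{eq:green} with $k=\sigma v$ shows that $B\phi$ is orthogonal to $\im d\So$. Hence
\[
 (\im d\So)^\perp=B\Z,
\]
which proves Theorem \ref{thm:stokes}.

If $m=1$, every $\phi\in\Z$ satisfies $\int_\Omega|\nabla\phi|^2\,dx+\int_{\Gw}\kappa\phi^2\,ds=0$. For $\kappa\ge0$ it follows that $\phi$ is constant. The constant is zero, since either $\Gin\ne\emptyset$, or $\Gw=\Gamma$ and then $\kappa\not\equiv0$ on $\Gw$. This proves Theorem \ref{thm:pot}.
\end{proof}

\section{Necessity of the Corrections}\label{sec:sharp}

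\subsection{Potential Flow}

In \cite[Theorem 3.2]{LPF} the conclusion of Theorem \ref{thm:pot} is stated for $\sigma\ne0$ almost everywhere. However, a single stagnation point inside the wall destroys it.

\begin{proposition}\label{prop:pot}
Let $m=1$ and $\kappa\ge0$ on $\Gw$. If $\sigma(p)=0$ for some $p\in\Gw$, then $d\So_p$ is not approximately controllable.
\end{proposition}

\begin{proof}
Let $k\in H^{3/2}(\Gamma)$ vanish on $\Gin$. Poincar\'e's inequality and \eqref{eq:green} give $\|E_1k\|_{H^1(\Omega)}^2\le Cq(E_1k,E_1k)=C(Tk,k)$, so $\|E_1k\|_{H^1(\Omega)}\le C\|Tk\|$. Fix $\chi\in\K$ with $\chi=1$ near $p$, and let $G(x)=-\frac1\pi\log|x-p|$. Green's representation formula at the boundary point $p$ gives
\[
 k(p)=\int_\Gamma(G\,A_1k-k\,\dn G)\,ds=(\chi G,Tk-\kappa k)+a\big(E_1k,E_1((1-\chi)G)\big)-(k,\dn G).
\]
On $\Gamma$, the function $G$ is square integrable, $(1-\chi)G$ is Lipschitz and $\dn G$ is bounded. Hence $|k(p)|\le C\|Tk\|$. For $k=\chi+\sigma v$ this reads $1\le C\|T\chi-d\So_p(\Vd)\|$, with $C$ independent of $\Vd\in\V$.
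\end{proof}

For an example, let $\Omega$ be the unit disk with wall $\{|s|<1\}$, and let $g\ne0$ be smooth, odd in $s$ and supported in $\Gin$. On the wall $\sigma$ is odd and real analytic, and it is not identically zero by uniqueness for the Cauchy problem. So $\sigma\ne0$ almost everywhere on the wall, while $\sigma(0)=0$.

\subsection{Stokes Flow}

In \cite[Theorem 4.2]{LPF} the quotient is taken by the normal derivatives of the $H^4$ solutions of \eqref{eq:hom}, that is, by $B(\Z\cap H^4(\Omega))$. By Theorem \ref{thm:stokes} this is a subspace of $(\im d\So_s)^\perp=B\Z$, and $B$ is injective on $\Z$. So that statement holds exactly when $\Z\subset H^4(\Omega)$, and then it is the last assertion of Theorem \ref{thm:stokes}. The inclusion can fail.

\begin{proposition}\label{prop:stokes}
Let $m=2$ and let $\Omega$ be the unit disk with wall $\Gw=\{|s|<1/5\}$. There is a smooth $g$ which vanishes on $\Gw$ such that $\sigma>0$ on $\overline{\Gw}$ and $\Z\ne\{0\}$, but $\Z\cap H^4(\Omega)=\{0\}$.
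\end{proposition}

\begin{proof}
On the disk $A_1^2=-\partial_s^2$ and $E_2k=\frac12(|x|^2-1)E_1k$, so $A_2=2A_1+2$. For $g\in C_c^\infty(\Gamma\setminus\overline{\Gw})$ we have $\Psi=E_1g-E_2A_1g$ and $\omega=E_1A_2A_1g$. On the wall this gives
\[
 \sigma=2A_1g,\qquad\dn\omega=-\sigma'',\qquad c=\sigma''/\sigma.
\]
These functions $\sigma$ are dense in $C^2(\overline{\Gw})$, by a Runge argument as in \cite{GSU}. Indeed, a functional annihilating them is a distribution $\psi$ on $\Gamma$ with $\psi=A_1\psi=0$ outside $\overline{\Gw}$. Its Poisson integral has zero Cauchy data on an arc, so $\psi=0$.

Choose $g_0$ and $g_1$ for which $\sigma$ is $C^2$-close to $1$ and to $\cos5s$, respectively. We can arrange that $\sigma>0$ on $\overline{\Gw}$ in both cases, with $c>-1$ for $g_0$ and $c<-24$ for $g_1$. For $k\in H^{1/2}(\Gamma)$ vanishing on $\Gin$ put
\[
 Q(k)=q(E_2k,E_2k)=2\int_\Omega|\nabla E_1k|^2\,dx+\int_{\Gw}(2+c)k^2\,ds,\qquad\lambda=\min_{\|k\|=1}Q(k).
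\]
The minimum exists by compactness. For $g_0$ we have $\lambda>0$. For $g_1$ we have $\lambda<0$, because $k=\max(1-5|s|,0)$ satisfies $\int_\Omega|\nabla E_1k|^2\,dx\le\|k'\|\,\|k\|=5\sqrt3\,\|k\|^2$ and $10\sqrt3<22$. Along the segment from $g_0$ to $g_1$, the function $\sigma$ stays positive and $\lambda$ varies continuously. We fix $g$ on it with $\lambda=0$. Then $Q\ge0$, and $B\Z=\{k;\ Q(k)=0\}\ne\{0\}$.

Let $0\ne\phi\in\Z$, $\mu=\dn\phi$ and $w=E_1\mu$. The function $|w|$ has the same Dirichlet integral as $w$, and $Q(|\mu|)\ge0=Q(\mu)$. By Dirichlet's principle $|w|$ is harmonic, so we may assume $w>0$ in $\Omega$. Suppose that $\phi\in H^4(\Omega)$. Then $\mu\in H^{5/2}(\Gamma)$ and $w\in H^3(\Omega)\subset C^1(\bar\Omega)$, and the last condition in \eqref{eq:hom} reads $2\dn w+(2+c)w=0$ on $\Gw$. At an end point of the wall we have $w=0$ and hence $\dn w=0$. This contradicts Hopf's boundary point lemma.
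\end{proof}

\section{Conclusion}\label{sec:conclusion}

If the observable has no zero inside the wall and the coefficient $c$ is bounded, one test function shows that every direction orthogonal to the range of $d\So$ has finite energy. For both flows, these directions then form a finite dimensional space and are exactly the traces of the weak solutions of the homogeneous problem. For potential flow and nonnegative wall curvature there are none. The examples show that stagnation points inside the wall, and weak solutions which are not in $H^4$, are real obstructions to controllability.

\appendix
\section{Standard Facts on Dirichlet Problems and Sobolev Spaces}

\begin{theorem}[see {\cite[Chapter 2]{GGS}} and \cite{Wloka}]\label{thm:dirichlet}
Let $m\in\{1,2\}$, let $j\ge m$ be an integer, and let $\Omega$ be a bounded domain of class $C^{\max(j,2m),1}$. Then $u\mapsto\big(\Delta^mu,(\dn^iu|_\Gamma)_{0\le i<m}\big)$ is an isomorphism
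\[
 H^j(\Omega)\to H^{j-2m}(\Omega)\times\prod_{0\le i<m}H^{j-i-1/2}(\Gamma).
\]
\end{theorem}

The case $(m,j)=(2,3)$, which we need only for zero boundary values, follows from $j=2$ and $j=4$ by interpolation. Besides the trace theorem, Section \ref{sec:main} uses three properties of Sobolev spaces on a curve:
\begin{enumerate}
\item The embedding $H^{1/2}(\Gamma)\subset L^2(\Gamma)$ is compact.
\item The space $\K$ is dense in $\{k\in H^{1/2}(\Gamma);\ k=0\text{ on }\Gin\}$. To see this, cut off, translate into the wall and mollify; see \cite[Chapter 3]{McLean}.
\item The space $H^{m+1/2}(\Gamma)$ is a Banach algebra of continuous functions and is stable under composition with smooth functions. In particular it contains $k/\sigma$ if it contains $k$ and $\sigma$ and if $\sigma$ has no zero on the support of $k$.
\end{enumerate}

\end{document}
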